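# Stable Demixing with the Oracle Constant

Claude

*Autonomous unpublished manuscript*

**Abstract:** Convex demixing separates a superposition of $\tau$ structured components. You and Wan showed that a dual certificate makes it stable, with a constant that depends on the dimension and on $\tau$. We prove that under their hypotheses no estimator can avoid the dependence on the dimension. We then remove both dependences for generic sparse components. For every measurement matrix and every $\epsilon>0$, we construct a polynomial-time decoder that is $(1+\epsilon)$-Lipschitz on the whole data space. It recovers signals with random signs and arbitrary magnitudes under the incoherence conditions of the noiseless theory, which allow nearly linear sparsity. Its error under arbitrary noise $Z$ is at most $(1+\epsilon)\|Z\|$, plus a term exponentially small in the number of stages. The constant $1$ is optimal even when the support is known. Under the same conditions, the usual convex program can amplify noise by the square root of the sparsity.

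**Keywords:** demixing; stability; dual certificate; Lipschitz decoder; monotone operator; compressed sensing

## 1. Introduction

Many data sets are sums of a few simple parts, such as spikes and sinusoids [1], cartoon and texture [2], or a low-rank and a sparse matrix [3]. Wright et al. [4] treated these problems together through the program

$$\text{minimize}\quad\sum_{i=1}^\tau\lambda_i\|X_i\|_{(i)}\qquad\text{subject to}\quad\sum_{i=1}^\tau X_i=M.\tag{1}$$

For data perturbed by noise of norm at most $\delta$, You and Wan [5], extending Zhou et al. [6], studied

$$\text{minimize}\quad\sum_{i=1}^\tau\lambda_i\|X_i\|_{(i)}\qquad\text{subject to}\quad\Big\|\sum_{i=1}^\tau X_i-M\Big\|\le\delta.\tag{2}$$

They bounded the squared error by a dimension-dependent multiple of $\delta^2$. An oracle that knows the nearly orthogonal subspaces containing the components has squared error about $\delta^2$. We ask whether an efficient method can match this oracle.

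Consider components that are sparse in $\tau$ bases of $\mathbb R^d$, with $s$ nonzero coefficients out of $n=\tau d$. Coherence arguments give dimension-free stability for $s\lesssim\sqrt d$ [7]. For random supports and signs, noiseless recovery reaches $s\asymp d/\log n$ [8–11], and there the certificate argument only gives error $O(\sqrt s\,\delta)$ [11, Theorem 4.33]. Candès and Plan [12] reduced this factor to a power of $\log n$ for a single component observed through independent random rows. Krahmer and Stöger [13] showed that similar factors in low-rank problems reflect the geometry of the convex program. McCoy and Tropp [14] found the sharp threshold for stable demixing of randomly rotated components, without a bound on the constant. Cohen et al. [15] used an extension theorem to show that Lipschitz decoders exist under the restricted isometry property, which can fail in our setting.

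We attain the oracle constant, for any number of sparse components, with an explicit decoder. It builds its estimate from increments at decreasing thresholds, as in the hierarchical decomposition of Tadmor, Nezzar and Vese [16]. The new ingredient is a term that couples every increment to the final output. This makes the decoder Lipschitz with a constant independent of the matrix and of the number of stages. The underlying link between monotonicity and nonexpansiveness is due to Minty [17].

Section 2 defines the decoder and states the results. Section 3 gives the main lemmas, and Section 4 proves the two theorems. Section 5 treats examples and counterexamples, and Section 6 concludes.

## 2. Notations and Main Results

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm of a signal and for the operator norm of a linear map. The dual of a norm $f$ is $f^*$, and $\mathcal P_T$ is the orthogonal projection onto $T$. For convex $p$, $\operatorname{prox}_p=(I+\partial p)^{-1}$. The letters $c,C$ denote positive absolute constants. Scalar functions act entrywise.

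The measurement matrix is $B\in\mathbb R^{m\times n}$, with $n\ge2$, and

$$N=B^\top B-I.$$

Subscripts select rows and columns. If the $i$-th component is sparse in an orthonormal basis $\Phi_i$ and the sum is observed through $A$, then $B=A[\Phi_1,\dots,\Phi_\tau]$. In that case the squared coefficient error is the sum of the squared errors of the components.

**Definition 1 (Decoder).** Fix $\eta\in(0,1)$ and convex functions $p_1,\dots,p_K:\mathbb R^n\to\mathbb R$. Given data $M$, put $x_0=0$ and solve the simultaneous system

$$B^\top(M-Bx_k)-\eta\,(x_K-x_{k-1})\in\partial p_k(x_k-x_{k-1}),\qquad k=1,\dots,K.\tag{3}$$

The output is $\mathcal D(M)=x_K$.

Lemma 3 shows that the solution is unique and efficiently computable. Without the $\eta$ term, each stage would be a penalized least-squares fit to the current residual.

**Definition 2 (Certificate Chain).** A sequence $x_0=0,x_1,\dots,x_K$ is a *certificate chain* for a vector $x^\star$ and data $M'$ if

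$$B^\top(M'-Bx_k)-\eta\,(x^\star-x_{k-1})\in\partial p_k(x_k-x_{k-1}),\qquad k=1,\dots,K.\tag{4}$$

For sparse signals we use the even convex function $\varphi$ with $\varphi(0)=0$ and $\varphi'(u)=2-(1-\sqrt u)_+^2$ for $u>0$. Its proximal map $\psi$ is odd, and

$$\psi(y)=0\ \text{ on }[0,1],\qquad\psi(y)=\tfrac14(y-1)^2\ \text{ on }[1,3],\qquad\psi(y)=y-2\ \text{ on }[3,\infty).$$

Thus $\psi$ is a smoothed soft threshold: $0\le\psi'\le1$, and $\psi'$ is Lipschitz. Given $t_1>0$, put $\gamma=1-\eta$, $q=1-\gamma/2$ and

$$t_k=q^{k-1}t_1,\qquad p_k(u)=(\gamma t_k)^2\sum_{j=1}^n\varphi\Big(\frac{u_j}{\gamma t_k}\Big),\qquad L=\log(nK).\tag{5}$$

### 2.2. Main Results

We first recall the theorem of You and Wan in the case of an exact certificate. A norm $f$ is *decomposable* at $X$ if, for some subspace $T$ and some $E\in T$,

$$\partial f(X)=\{\Lambda:\mathcal P_T\Lambda=E,\ f^*(\mathcal P_{T^\perp}\Lambda)\le1\},$$

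and $\mathcal P_{T^\perp}$ does not increase $f^*$.

**Lemma 1 ([5]).** *Let each $\|\cdot\|_{(i)}$ dominate the Euclidean norm and be decomposable at $X_i^\star$, with data $(T_i,E_i)$. Suppose that $\|\mathcal P_{T_i}\mathcal P_{T_j}\|<1/(\tau-1)$ for $i\ne j$. Suppose also that some $\Lambda$ and $\beta<1$ satisfy $\mathcal P_{T_i}\Lambda=\lambda_iE_i$ and $\|\mathcal P_{T_i^\perp}\Lambda\|_{(i)}^*<\beta\lambda_i$ for all $i$. If $\|M-\sum_iX_i^\star\|\le\delta$, then the squared error of (2) is at most a problem-dependent constant times $\delta^2$.*

Our main result is the following.

**Theorem 1.** *Let $\eta\in(0,1)$, and let $\mathcal D$ use the penalties (5).*

*(a) For every $B$ and all $M,M'$,*

$$\|\mathcal D(M)-\mathcal D(M')\|\le\eta^{-1/2}\|M-M'\|.$$

*(b) Suppose that the columns of $B$ have norm at most $2$, and that $T\subset\{1,\dots,n\}$ satisfies*

$$\|N_{TT}\|\le c\gamma,\qquad\max_{1\le j\le n}\|N_{jT}\|\le\frac{c\gamma}{\sqrt L}.\tag{6}$$

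*Let $x^\star$ be supported on $T$, with fixed magnitudes at most $t_1$ and independent uniform signs. Let $W\sim\mathcal N(0,\sigma^2I)$ be independent of the signs, where $\sigma\ge0$ and $\gamma t_K\ge C\sigma\sqrt L$. Then, with probability at least $1-n^{-10}$, simultaneously for all $Z\in\mathbb R^m$,*

$$\|\mathcal D(Bx^\star+W+Z)-x^\star\|^2\le\frac{\|Z\|^2}{\eta}+\sum_{j\in T}\min\big\{(x_j^\star)^2,\,25t_K^2\big\}.\tag{7}$$

The noise $Z$ may depend on the signal, and the decoder is not told its size. For $\sigma=0$, the last sum is below $\xi^2$ after $K=O(\gamma^{-1}\log(2+t_1\sqrt n/\xi))$ stages. So the target precision $\xi$ enters (6) only through a double logarithm. For $\sigma>0$, $\eta=1/2$ and $t_K\asymp\sigma\sqrt L$, the sum is the familiar error of thresholding in an orthonormal basis.

The constant $1/\eta$ can be taken arbitrarily close to $1$, and no constant below $1$ is possible for unit columns. Indeed, increasing one magnitude by $2\delta$ moves the data by $2\delta$, so the midpoint is consistent with both signals.

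Conditions (6) are the ones used to prove noiseless recovery with random signs [9–11]. They hold in the standard models.

**Corollary 1.** *Let $\Phi_1,\dots,\Phi_\tau$ be orthonormal bases of $\mathbb R^d$, and let $\mu$ bound the absolute inner products between distinct columns of $\Phi=[\Phi_1,\dots,\Phi_\tau]$. Let $T$ be a uniformly random set of $s$ indices, where*

$$\mu\le c\gamma/L,\qquad s\le c\gamma^2d/L.$$

*Let $B=A\Phi$, and assume one of the following.*

*(i) $A=I$.*

*(ii) $A$ is independent of the signal, and its rows are $m\ge C\gamma^{-2}\rho^2(s+L)L$ independent copies of $a^\top/\sqrt m$. Here either $a$ is standard Gaussian and $\rho=1$, or $\mathbb Eaa^\top=I$ and $\|\Phi^\top a\|_\infty\le\rho$.*

*Then, for $x^\star$ and $W$ as in Theorem 1, (7) holds for all $Z$ with probability at least $1-2n^{-10}$.*

The number of components enters only through $L$. Case (ii) includes randomly sampled Fourier and Hadamard measurements.

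There is also a deterministic version for general norms. We say that $f$ *splits* over a subspace $T$ if $f(u)=f(\mathcal P_Tu)+f(\mathcal P_{T^\perp}u)$ for all $u$. Any weighted sum of norms on disjoint blocks splits over the active blocks.

**Theorem 2.** *Let $f$ split over $T$, and let $G=\mathcal P_TB^\top B|_T$ be invertible. Suppose that, for some $\beta\in(0,1)$, some $\kappa\ge1$ and all $z\in T$,*

$$f^*(\mathcal P_{T^\perp}B^\top BG^{-1}z)\le\beta f^*(z),\qquad f^*(G^{-1}z)\le\kappa f^*(z).\tag{8}$$

*In place of (5), take any $q\in(0,1)$, $\eta=q(1-\beta)/\kappa$, $t_k=q^kt_0$ and $p_k=t_kf$. Then for every $x^\star\in T$ with $f^*(Gx^\star)\le t_0$ there is $e\in T$ with $f^*(e)\le\kappa t_K/\beta$ such that, for all $Z$,*

$$\|\mathcal D(Bx^\star+Z)-x^\star\|^2\le\|Z\|^2/\eta+\|e\|^2.$$

For the $\ell_1$ norm, the first condition in (8) is Tropp's exact recovery condition [18]. In the setting of (2), $B=[I,\dots,I]$ and $f=\sum_i\lambda_i\|\cdot\|_{(i)}$. Suppose that each norm splits over $T_i$ and that, for some $\epsilon\in(0,1/2)$ and all $U_j\in T_j$,

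$$\max_i\lambda_i^{-1}\Big\|\sum_{j\ne i}U_j\Big\|_{(i)}^*\le\epsilon\max_j\lambda_j^{-1}\|U_j\|_{(j)}^*.$$

A Neumann series gives (8) with $\kappa=1/(1-\epsilon)$ and $\beta=\epsilon/(1-\epsilon)$. Hence every $\eta<1-2\epsilon$ is admissible, whatever the dimension and $\tau$.

The last result shows that both the hypotheses of Lemma 1 and the program (2) had to change.

**Proposition 1.** *Take $\tau=2$, $\lambda_1=\lambda_2=1$, and $\ell_1$ norms in two orthonormal bases.*

*(a) For every $s\ge1$ there are two bases of $\mathbb R^{5s+6}$ with the following property. For every $\delta>0$, every estimator has squared error at least $s\delta^2/2$ on some instance satisfying the hypotheses of Lemma 1 with $\beta=1/2$.*

*(b) Let $d$ be a power of two and $3\le s\le d/(8\log d)$. There are two bases of $\mathbb R^{2d}$ and a support $T$ of size $s$ with $N_{TT}=0$ and $\max_j\|N_{jT}\|=\sqrt{s/d}$ for which the following holds. For random signs and magnitudes at least $\delta$, with probability at least $1-2d^{-3}$, some noise of norm $\delta$ makes the solution of (2) unique, with squared error at least $s\delta^2/25$.*

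For fixed $\eta$, the example in (b) satisfies (6) with $s$ of order $d/L$.

## 3. Main Lemmas

We use two standard concentration inequalities.

**Lemma 2 ([19, Chapter 5]).** *(a) Let $\varepsilon$ be uniform on $\{-1,1\}^s$, and let $\varepsilon^{(i)}$ have the $i$-th sign flipped. If $\sum_i(J(\varepsilon^{(i)})-J(\varepsilon))^2\le v$ everywhere, then $\mathbb P(|J-\mathbb EJ|>r)\le2e^{-r^2/v}$.*

*(b) If $J$ is a $\nu$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(|J-\mathbb EJ|>r)\le2e^{-r^2/(2\nu^2)}$.*

The first main lemma contains the whole analysis of the adversarial noise.

**Lemma 3.** *For every $B$ and all convex $p_1,\dots,p_K$, system (3) has a unique solution. It can be computed to relative accuracy $\xi$ in $O(\eta^{-2}K^2(1+\|B\|^2)^2\log(1/\xi))$ proximal iterations. If $(x_k)$ is a certificate chain for $x^\star$ and $M'$, then for every $M$,*

$$\|\mathcal D(M)-x^\star\|^2\le\eta^{-1}\|M-M'\|^2+\|x_K-x^\star\|^2.\tag{9}$$

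**Proof.** In the variables $u_k=x_k-x_{k-1}$, the left side of (3) is $B^\top M-(\mathcal Lu)_k$, where

$$(\mathcal Lu)_k=B^\top B\sum_{l\le k}u_l+\eta\sum_{l\ge k}u_l.$$

We have $\|\mathcal L\|\le R:=K(1+\|B\|^2)$ and

$$2\langle\mathcal Lu,u\rangle=\Big\|\sum_kBu_k\Big\|^2+\sum_k\|Bu_k\|^2+\eta\Big\|\sum_ku_k\Big\|^2+\eta\sum_k\|u_k\|^2\ge\eta\|u\|^2.$$

For $\alpha=\eta/(2R^2)$ this gives $\|I-\alpha\mathcal L\|^2\le1-\eta^2/(4R^2)$. Proximal maps are nonexpansive, so the simultaneous update

$$u_k\leftarrow\operatorname{prox}_{\alpha p_k}\big(u_k+\alpha B^\top M-\alpha(\mathcal Lu)_k\big),\qquad k=1,\dots,K,$$

is a contraction at this rate. Its fixed points are exactly the solutions of (3). This proves the first two claims.

Now let $(\hat x_k)$ solve (3), and put

$$\Delta_k=\hat x_k-x_k,\qquad a_k=M-M'-B\Delta_k,\qquad b_k=\hat x_K-x^\star-\Delta_k.$$

The left side of (3) minus the left side of (4) is $B^\top a_k-\eta b_{k-1}$. By monotonicity of $\partial p_k$,

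$$\begin{aligned}0&\le2\langle B^\top a_k-\eta b_{k-1},\Delta_k-\Delta_{k-1}\rangle\\&=2\langle a_k,a_{k-1}-a_k\rangle-2\eta\langle b_{k-1},b_{k-1}-b_k\rangle\\&\le\|a_{k-1}\|^2-\|a_k\|^2-\eta\big(\|b_{k-1}\|^2-\|b_k\|^2\big).\end{aligned}$$

Summing over $k$ gives $\eta\|b_0\|^2\le\|a_0\|^2+\eta\|b_K\|^2$. Since $a_0=M-M'$, $b_0=\mathcal D(M)-x^\star$ and $b_K=x_K-x^\star$, this is (9). $\square$

It remains to construct a chain in the absence of $Z$. The second main lemma describes one rescaled coordinate of that chain. Let

$$\zeta(v)=v-\tfrac18\psi(8v),\qquad F(y,v)=q^{-1}\big[y-\gamma\psi(y+\zeta(v))\big].$$

The function $\zeta$ is odd and 1-Lipschitz, has a Lipschitz derivative, and satisfies $|\zeta|\le1/4$. Also $\zeta(v)=v$ for $|v|\le1/8$. For $Y_0\in[-1,1]$ and a real sequence $v=(v_1,v_2,\dots)$, define $Y_k(v)=F(Y_{k-1}(v),v_k)$.

**Lemma 4.** *We have $|Y_k|\le\min\{9/2,\,q^{-k}|Y_0|\}$. Moreover, there are an absolute constant $C_0\ge1$ and numbers $\omega_0,\omega_1,\ldots\ge0$, depending only on $\gamma$, such that $\sum_r\omega_r\le C_0$ and, for all $v,h$,*

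$$\Big|\frac{\partial Y_k}{\partial v_r}\Big|\le\omega_{k-r}\qquad(r\le k),\tag{10}$$

$$\Big|Y_k(v+h)-Y_k(v)-\sum_{r\le k}\frac{\partial Y_k}{\partial v_r}(v)\,h_r\Big|\le\sum_{r\le k}\omega_{k-r}h_r^2.\tag{11}$$

**Proof.** If $Y_0=0$, then every $Y_k$ vanishes. By symmetry we may assume $Y_0>0$.

The function $F$ is increasing in $y$, and $0\le F(y,v)\le y/q$ for $y\ge0$. Also $F(9/2,v)\le q^{-1}(9/2-9\gamma/4)=9/2$. This proves the first claim.

By convexity, $\psi(y+1/4)\le6y/13$ on $[0,13/4]$. Hence $F(y,v)\ge(1+\gamma/26)y$ on this interval, and $F(y,v)\ge13/4$ for $y\ge13/4$. Let $k_*$ be the first $k\ge1$ with $q^{1-k}Y_0>3/4$, and let $n_*=\lceil40/\gamma\rceil$. Then, whatever $v$ is:

- For $k<k_*$, the argument of $\psi$ lies in $[-1,1]$. So $Y_k=q^{-k}Y_0$ does not depend on $v$.
- For $k\ge k_*+n_*$, we have $Y_{k-1}\ge13/4$. So the argument of $\psi$ is at least $3$.

Put $a_k=\partial_yF(Y_{k-1},v_k)$. We always have $0\le a_k\le1/q$, and $a_k=\eta/q\le q$ for $k\ge k_*+n_*$. Since $q\ge2^{-\gamma}$,

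$$a_k\cdots a_{r+1}\le q^{k-r-2n_*}\le Cq^{k-r}\qquad(k_*\le r\le k).\tag{12}$$

Also $|\partial_vF|\le2\gamma$. The chain rule gives $|\partial Y_k/\partial v_r|\le\pi_{k-r}$, where $\pi_r=C\gamma q^r$. The sum $S=\sum_r\pi_r$ is an absolute constant.

Next let $d_k=Y_k(v+h)-Y_k(v)$. By the Cauchy–Schwarz inequality, $d_k^2\le S\sum_{r\le k}\pi_{k-r}h_r^2$. The gradient of $F$ is $C\gamma$-Lipschitz, so

$$d_k=a_kd_{k-1}+\partial_vF(Y_{k-1},v_k)\,h_k+R_k,\qquad|R_k|\le C\gamma(d_{k-1}^2+h_k^2),$$

and $R_k=0$ for $k<k_*$. The left side of (11) therefore equals $|\sum_{r=k_*}^ka_k\cdots a_{r+1}R_r|$. After enlarging the constant in $\pi$, (12) bounds this by $\sum_r\pi_{k-r}(d_{r-1}^2+h_r^2)$. Both estimates follow with

$$\omega_r=\pi_r+S\sum_{i+j=r-1}\pi_i\pi_j,$$

whose sum is $S+S^3$. $\square$

## 4. Proofs of Theorems 1 and 2

### 4.1. Proof of Theorem 1

The solution of (3) for $M'$ is a certificate chain for $x^\star=\mathcal D(M')$, with $x_K=x^\star$. So (9) gives part (a).

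For part (b), put $s=|T|$, $w=B^\top W$ and $Q=(q/\gamma)N_{\cdot T}\in\mathbb R^{n\times s}$. Let $H$ consist of the rows of $Q$ indexed by $T$. By (6), $\|H\|\le c$, and every row of $Q$ has norm at most $\nu:=c/\sqrt L$. We take $c$ so small that $c\le1/(4C_0)$ and $\nu\le1/36$.

**A. An auxiliary sequence.** Let $y_0=x_T^\star/t_1$, and define $y_k\in\mathbb R^T$ and $v_k\in\mathbb R^n$ by

$$y_k=F\big(y_{k-1},(v_k)_T\big),\qquad v_k=Qy_k+\frac{w}{\gamma t_k}.\tag{13}$$

This determines $y_k$ uniquely, because $|\partial_vF|\le2$ and $2\|H\|<1$. Each coordinate $y_k(l)$ is the quantity $Y_k$ of Lemma 4, with initial value $y_0(l)$ and inputs $v_1(l),\dots,v_k(l)$. We will show that, with high probability,

$$\|v_k\|_\infty\le1/8\qquad(k=1,\dots,K).\tag{14}$$

**B. Dependence on the signs.** Fix $W$ and the sign vector $\varepsilon$. Let $D_k$ be the $s\times s$ matrix whose $i$-th column is $y_k(\varepsilon^{(i)})-y_k(\varepsilon)$, and put $V_k=HD_k$. Let $\Gamma$ be the largest norm of a row of any of the matrices $QD_1,\dots,QD_K$. We claim that

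$$\Gamma\le72\nu.\tag{15}$$

Lemma 4 gives $|D_k(i,i)|\le9$. For $l\ne i$, flipping the $i$-th sign leaves $y_0(l)$ unchanged, so (10) gives

$$|D_k(l,i)|\le\sum_{r\le k}\omega_{k-r}|V_r(l,i)|.$$

If $b$ is the largest norm of a column of any $D_k$, then $b\le9+C_0\|H\|b$. Thus $b\le18$, and every column of every $V_k$ has norm at most $9/C_0$.

Let $\Psi_{kr}$ be the diagonal matrix of the derivatives $\partial Y_k/\partial v_r$ of the separate coordinates, evaluated along the sequence with signs $\varepsilon$. Then $\|\Psi_{kr}\|\le\omega_{k-r}$. Define $E_k$ by

$$D_k=\sum_{r\le k}\Psi_{kr}HD_r+E_k.\tag{16}$$

The diagonal entries of $E_k$ have absolute value at most $9+C_0(9/C_0)=18$. By (11), its other entries satisfy

$$|E_k(l,i)|\le\sum_{r\le k}\omega_{k-r}V_r(l,i)^2.$$

So the off-diagonal part of $E_k$ has absolute column sums at most $81/C_0$ and absolute row sums at most $C_0\Gamma^2$. The Schur test gives $\|E_k\|\le18+9\Gamma$.

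Since $C_0\|H\|\le1/2$, (16) yields $\max_k\|D_k\|\le36+18\Gamma$. The rows of $Q$ have norm at most $\nu$, so

$$\Gamma\le\nu(36+18\Gamma)\le36\nu+\Gamma/2.$$

This proves (15) for every $\varepsilon$ and $W$.

**C. Concentration.** Fix $j$ and $k$, and let $J=(Qy_k)_j$. By (15) and Lemma 2(a),

$$\mathbb P\big(|J-\mathbb E_\varepsilon J|>1/32\big)\le2\exp\big(-(32\cdot72\,\nu)^{-2}\big).$$

Replacing $(\varepsilon,W)$ by $(-\varepsilon,-W)$ changes the sign of every $y_k$. Hence $\mathbb E_\varepsilon J$ is an odd function of $W$. In particular it has mean zero, and it vanishes if $\sigma=0$.

Suppose $\sigma>0$. If $W$ changes by $\Delta W$, then (10) and $\|B_{\cdot T}\|\le2$ give

$$\max_r\|\Delta y_r\|\le C_0\|H\|\max_r\|\Delta y_r\|+\frac{2C_0\|\Delta W\|}{\gamma t_K}.$$

So $\mathbb E_\varepsilon J$ is a Lipschitz function of $W/\sigma$, with constant at most $4C_0\nu\sigma/(\gamma t_K)\le\nu$. Lemma 2(b) and the bound on the columns of $B$ now give

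$$\mathbb P\big(|\mathbb E_\varepsilon J|>\tfrac1{32}\big)\le2e^{-1/(2048\nu^2)},\qquad\mathbb P\big(|w_j|>\tfrac{\gamma t_K}{16}\big)\le2e^{-\gamma^2t_K^2/(2048\sigma^2)}.$$

For small enough $c$ and large enough $C$, each of the three probabilities is at most $2(nK)^{-14}$. A union bound over $j$ and $k$ proves (14) with probability at least $1-n^{-10}$.

**D. The chain.** Assume (14). Let $e_k=t_{k+1}y_k$, extended by zero outside $T$, and put $x_k=x^\star-e_k$. Then $x_0=0$. Set

$$u_k=x_k-x_{k-1}=e_{k-1}-e_k,\qquad z_k=\gamma e_{k-1}+Ne_k+w,$$

and note that $Ne_k+w=\gamma t_kv_k$. On $T$ we have $\zeta(v_k)=v_k$, so (13) gives

$$u_k=t_k(y_{k-1}-qy_k)=\gamma t_k\,\psi\Big(\frac{z_k}{\gamma t_k}\Big).$$

Outside $T$, both $u_k$ and the right side vanish, by (14). Thus $u_k=\operatorname{prox}_{p_k}(z_k)$, which means that $z_k-u_k\in\partial p_k(u_k)$. Finally,

$$z_k-u_k=B^\top Be_k+w-\eta e_{k-1}.$$

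This is (4) with $M'=Bx^\star+W$. By Lemma 4, $|e_K(j)|\le\min\{|x_j^\star|,5t_K\}$. So (9) gives (7) for every $Z$. $\square$

**Remark 1.** Theorem 1 also covers complex coefficients with independent uniform phases, such as spikes and sinusoids [8]. Treat the real and imaginary parts as separate coordinates. Given their absolute values, their signs are independent and uniform, and the quantities in (6) are unchanged.

### 4.2. Proof of Theorem 2

Put $e_0=x^\star$. Given $e_{k-1}\in T$, let $u_k$ minimize

$$\tfrac12\|B(e_{k-1}-u)\|^2+\eta\langle e_{k-1},u\rangle+t_kf(u)$$

over $u\in T$, and set $e_k=e_{k-1}-u_k$. By optimality, $z_k=Ge_k-\eta e_{k-1}$ is a subgradient of $t_kf|_T$ at $u_k$. Since $f$ splits, $f^*(z_k)\le t_k$.

We claim that $f^*(Ge_k)\le t_k/\beta$. This holds for $k=0$. If it holds for $k-1$, then by (8)

$$f^*(Ge_k)\le t_k+\eta\kappa\frac{t_{k-1}}{\beta}=t_k+\frac{(1-\beta)t_k}{\beta}=\frac{t_k}{\beta}.$$

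By (8) again, $z_k'=\mathcal P_{T^\perp}B^\top Be_k$ satisfies $f^*(z_k')\le t_k$. The splitting of $f$ therefore gives

$$B^\top Be_k-\eta e_{k-1}=z_k+z_k'\in t_k\,\partial f(u_k).$$

So $x_k=x^\star-e_k$ is a certificate chain for $x^\star$ and $Bx^\star$, with $f^*(e_K)\le\kappa t_K/\beta$. Lemma 3 completes the proof. $\square$

## 5. Examples and Counterexamples

### 5.1. Proof of Corollary 1

We verify the hypotheses on $B$ with standard estimates. Each is applied with failure probability at most $e^{-CL}$, which allows a union bound over $j$.

**A. Full observations.** Let $N^0=\Phi^\top\Phi-I$. By [11, Theorem 14.1], for $r,\xi\in(0,1)$ we have $\|N^0_{TT}\|\le r$ with probability at least $1-\xi$, provided that

$$\mu\le\frac{cr}{\log(n/\xi)},\qquad\frac{s\|\Phi\|^2}{n}\le\frac{cr^2}{\log(n/\xi)}.$$

Here $s\|\Phi\|^2/n=s/d$, so the first condition in (6) follows.

Every row of $N^0$ has squared norm $\tau-1$. Thus $\|N^0_{jT}\|^2$ has mean at most $s/d$ and is a sum of terms in $[0,\mu^2]$ sampled without replacement. The Chernoff bound gives $\|N^0_{jT}\|^2\le6s/d+C\mu^2L$, which is the second condition.

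**B. Compressive observations.** Fix such a $T$, so that $\|\Phi_{\cdot T}\|^2\le2$. Put $E=N-N^0=\Phi^\top(A^\top A-I)\Phi$, and let $\phi_j$ be the $j$-th column of $\Phi$.

For Gaussian $a$, the compression of $A^\top A-I$ to a fixed subspace of dimension at most $s+1$ has norm at most $C\sqrt{(s+L)/m}$ [11, Chapter 9]. Apply this to the span of $\phi_j$ and the columns indexed by $T$. It bounds $\|E_{TT}\|$, $\|E_{jT}\|$ and $|E_{jj}|$ by $c\gamma/\sqrt L$.

For bounded $a$, we use the following Bernstein inequalities [11, Chapter 8]. Let $U_l$ be independent and centered, with $\|U_l\|\le b$. Then, with probability at least $1-e^{-CL}$:

- For symmetric matrices of size at most $n$ with $\|\sum\mathbb EU_l^2\|\le v$, we have $\|\sum U_l\|\lesssim\sqrt{vL}+bL$.
- For vectors with $\|\sum\mathbb EU_lU_l^\top\|\le v$, we have $\|\sum U_l\|\lesssim(\sum\mathbb E\|U_l\|^2)^{1/2}+\sqrt{vL}+bL$.

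For $E_{TT}$ take $b=v=2\rho^2s/m$, and for $E_{jj}$ take $b=v=2\rho^2/m$. For $E_{jT}$ take $b=2\rho^2\sqrt s/m$ and $v=2\rho^2/m$, and note that $\sum\mathbb E\|U_l\|^2\le\rho^2s/m$. The assumption on $m$ gives $\|E_{TT}\|\le c\gamma$, $\|E_{jT}\|\le c\gamma/\sqrt L$ and $|E_{jj}|\le1$.

In both cases (6) holds and the columns of $B$ have norm at most $2$. $\square$

### 5.2. Proof of Proposition 1

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. For $1\le k\le d-1$ and $\theta\in(0,\pi/2)$, put

$$v=k^{-1/2}(\mathbf e_2+\dots+\mathbf e_{k+1}),\qquad b=\cos\theta\,\mathbf e_1+\sin\theta\,v.$$

Complete $b$ to an orthonormal basis $\Phi=(b,\phi_2,\dots,\phi_d)$ such that $-\sin\theta\,\mathbf e_1+\cos\theta\,v$ has inner product $(d-1)^{-1/2}$ with each $\phi_j$. Then

$$|\langle\Lambda,\phi_j\rangle|\le\|\Lambda\|/\sqrt{d-1}\qquad\text{for }\Lambda\in\operatorname{span}(\mathbf e_1,v),\ j\ge2.\tag{17}$$

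**(a)** Take $k=s$, $d=5s+6$, $\tan\theta=s^{-1/2}$, and the bases $I$ and $\Phi$. Consider the two pairs of components

$$X=\big(\sqrt s\,\delta\mathbf e_1-\tfrac\delta2v,\ 0\big),\qquad X'=\big(\tfrac\delta2v,\ \sqrt s\,\delta\mathbf e_1+\delta v\big).$$

The second component of $X'$ is a positive multiple of $b$. Put

$$\Lambda=\mathbf e_1-\sqrt s\,v,\qquad\Lambda'=(\sec\theta-1)\mathbf e_1+\sqrt s\,v.$$

These vectors match the signs of the respective first components on their supports. Also $\langle\Lambda,b\rangle=0$, $\langle\Lambda',b\rangle=1$ and $0<\sec\theta-1<1/2$. Both vectors have squared norm at most $s+1$, so by (17) their inner products with the $\phi_j$ have absolute value at most $5^{-1/2}$. The quantity $\|\mathcal P_{T_1}\mathcal P_{T_2}\|$ is $0$ for $X$ and $\sin\theta$ for $X'$. Hence both pairs satisfy the hypotheses of Lemma 1 with $\beta=1/2$.

The two superpositions differ by $2\delta v$, so their midpoint is an admissible observation of both. Since $\|X-X'\|^2\ge2s\delta^2$, any estimate has squared error at least $s\delta^2/2$ for one of them.

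**(b)** Take $k=d-1$ and $\sin(\theta/2)=s^{-1/2}$. On $\mathbb R^d\oplus\mathbb R^d$ use the bases $I$ and $\mathsf H\oplus\Phi$, where $\mathsf H$ is the normalized Hadamard matrix. Let the first component $x^\star$ be supported on $s$ coordinates of the first summand, and let the second component be zero. The stated values of $N_{TT}$ and $\max_j\|N_{jT}\|$ are immediate.

Put $\Lambda_0=\operatorname{sgn}x^\star$. By Hoeffding's inequality, $\|\mathsf H^\top\Lambda_0\|_\infty<1$ with probability at least $1-2de^{-d/(2s)}\ge1-2d^{-3}$. In the second summand put $\Lambda_1=\frac s2(\mathbf e_1-b)$. Then

$$\|\Lambda_1\|^2=s,\qquad\langle\Lambda_1,\mathbf e_1\rangle=1,\qquad\langle\Lambda_1,b\rangle=-1.$$

Its inner products with all other basis vectors have absolute value at most $\sqrt{s/(d-1)}<1$.

Let $M=x^\star+\delta\Lambda_1/\sqrt s$, $r=\delta/\sqrt{2s}$ and $a=\frac12(1-2^{-1/2})\sqrt s\,\delta$. Define

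$$\hat X_1=x^\star-r\Lambda_0+a\mathbf e_1,\qquad\hat X_2=-ab.$$

With $\Lambda=\Lambda_0+\Lambda_1$, the residual $M-\hat X_1-\hat X_2$ equals $r\Lambda$ and has norm $\delta$. Moreover, $\Lambda$ is a subgradient of the $i$-th norm at $\hat X_i$ for $i=1,2$.

Every feasible pair has objective at least $\langle\Lambda,M\rangle-\delta\|\Lambda\|$, and $(\hat X_1,\hat X_2)$ attains this value. Equality forces the same residual, and it confines the coefficients to the $s+2$ basis vectors whose inner product with $\Lambda$ is $\pm1$. These vectors are linearly independent, so the solution is unique. Its squared error is at least $2a^2\ge s\delta^2/25$. $\square$

## 6. Conclusions

A single dual certificate cannot give dimension-free stability, whichever estimator is used. A certificate chain gives it for the decoder (3). Such chains exist for generic sparse components under the conditions of the noiseless theory, and for all signals under condition (8). In the generic case the noise amplification can be made arbitrarily close to that of the oracle, for any number of components and with compressive measurements.

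Lemma 3 holds for arbitrary convex penalties, but we have not constructed certificate chains for low-rank components, because the nuclear norm does not split over its tangent spaces. That case is not settled here. We have also not optimized the absolute constants in (6).
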